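# A short proof of the differential inapproximability of MAX SAT, MIN SAT and their versions with fixed clause size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escoffier and Paschos proved that, unless **P** = **NP**, MAX SAT admits no constant differential approximation ratio, and that for $k\ge3$ neither MAX E$k$SAT nor MIN E$k$SAT admits a constant ratio above $1/p$, where $p$ is the largest prime with $3(p-1)\le k$. Their proof rests on Håstad's theorem on linear equations modulo every prime. We give a short elementary proof whose only external ingredient is the basic PCP theorem. Under the same assumption, it excludes every constant ratio as soon as $k\ge4$. This confirms their conjecture that **Max-SNP** is not contained in **DAPX**, unless **P** = **NP**.

## 1 Introduction and preliminaries

This paper concerns the hardness of optimal satisfiability under the *differential approximation ratio*, which asks what fraction of the way from a worst solution to a best one an algorithm is sure to cover.

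An instance of MAX SAT (resp., MIN SAT) is a set of clauses, and one seeks a truth assignment satisfying as many (resp., as few) of them as possible. In the versions $k$SAT and E$k$SAT, every clause involves at most $k$ and exactly $k$ distinct variables, respectively. The DNF problems have conjunctions in place of clauses. Instances are unweighted and have no repeated clause. Truth values are written $\pm1$.

Let $\mathrm{val}(\varphi,T)$ be the number of clauses of $\varphi$ satisfied by $T$, and let $\mathrm{opt}(\varphi)$ and $\omega(\varphi)$ be its best and worst values. An algorithm has *differential ratio* $\delta\in(0,1]$ if its output $T$ always satisfies
$$|\mathrm{val}(\varphi,T)-\omega(\varphi)|\ \ge\ \delta\,|\mathrm{opt}(\varphi)-\omega(\varphi)|.$$
Throughout, algorithms run in polynomial time and ratios are constants. The **NPO** problems admitting some positive differential ratio form the class **DAPX**.

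The differential approximability of these problems was studied by Bazgan and Paschos [4], and then by Escoffier and Paschos [11]. The main theorem of [11] (Propositions 17 and 18 there) is shown in Table 1, next to what we prove. We do not revisit the algorithms of [11] or its bound for $k=2$.

| Problem | Ratios excluded in [11] | Ratios excluded here |
|---|---|---|
| MAX and MIN E3SAT | $\delta>1/2$ | $\delta>1/2$ |
| MAX and MIN E$k$SAT, $k\ge4$ | $\delta>1/p$, $p$ the largest prime with $3(p-1)\le k$ | every $\delta>0$ |
| MAX SAT | every $\delta>0$ | every $\delta>0$ |

Table 1: Differential inapproximability, assuming **P** ≠ **NP**.

The proof in [11] encodes equations modulo $p$ by clauses and invokes Håstad's optimal bound for such equations [12]. It therefore depends on the PCP theorem, on Raz's parallel repetition theorem [14], and on the analysis of long codes over each $\mathbb Z/p\mathbb Z$. Later hardness results for constraint satisfaction, such as Chan's [8], give smaller bounds for large $k$ with still more machinery. Culus and Toulouse [9] list as open the existence of a constant differential ratio for constraints of fixed arity $k\ge4$.

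We dispense with the parallel repetition theorem, long codes and primes. The only result that we use without proof is the following.

**Proposition 1** (PCP theorem [1, 2]). *There is a constant $\epsilon\in(0,1)$ such that, given an* E3SAT *formula $\psi$ with $m$ clauses, it is **NP**-hard to distinguish between two cases:*

- *yes-instance: $\psi$ is satisfiable;*
- *no-instance: every assignment falsifies at least $\epsilon m$ clauses.*

The idea is that clauses of size $k$ can express polynomials of degree $k$, up to an affine change that the differential ratio ignores. For a *nonnegative* polynomial, a differential ratio $\delta$ yields a $\delta$ fraction of the maximum. For an *odd* polynomial, it yields a $2\delta-1$ fraction. The result for MAX SAT then takes a few lines (Section 3.1). For fixed $k$, we need an odd cubic and a nonnegative quartic whose maxima are hard to approximate, and one inequality on eight real numbers provides both (Section 3.2).

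Several ingredients are borrowed. The clause gadget and padding of Section 2 are standard and appear in [11, 12]. The power taken in Section 3.1 is ordinary sequential repetition. The closest precedent for Section 3.2 is the work of Bhaskara and Vijayaraghavan [6], who amplify a MAX CUT gap for matrix $p$-norms by tensor powers. We take the amplification method from them; their result on the $\infty\to4$ norm already gives hard nonnegative quartics with weights. Our gadget is different: it uses the Hadamard encoding, as in [1], and the bound on a sum of cubes familiar from linearity testing [5]. Its coordinate $x_\emptyset$ resembles the anchors of [3]. Related tensorization arguments for games appear in [7, 10].

## 2 An affine reduction from polynomials to satisfiability

Polynomials are evaluated on $\{\pm1\}^n$ and are kept multilinear by the rule $x_i^2=1$. Call a polynomial *$k$-admissible* if it has integer coefficients, has degree at most $k$, and each of its monomials of degree exactly $k$ has coefficient $\pm1$. Its *size* is $n$ plus the sum of the absolute values of its coefficients.

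**Proposition 2.** *Fix $k$, and suppose that* MAX E$k$SAT *or* MIN E$k$SAT *admits differential ratio $\delta$. Then, given a $k$-admissible polynomial $P$, one can find in time polynomial in its size a point $T$ such that*
$$P(T)\ \ge\ \delta\max P+(1-\delta)\min P. \tag{1}$$

**Proof.** Write the nonconstant part of $P$ as a sum of terms $M=\pm\prod_{i\in S}x_i$, where a monomial with coefficient $c$ is repeated $|c|$ times. For each term $M$, complete its variables to a set of exactly $k$, using new variables private to that term. For each assignment of these $k$ variables giving $M=-1$, write the unique clause on them that this assignment falsifies.

Any assignment $T$ falsifies exactly $(1-M(T))/2$ of the clauses written for $M$. The whole formula $\varphi$ thus satisfies
$$\mathrm{val}(\varphi,T)=K+P(T)/2,$$
with $K$ independent of $T$. No clause is repeated, because terms of degree $k$ have distinct sets of variables and every other term has a private variable.

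For MAX E$k$SAT, the differential guarantee on $\varphi$ is now exactly (1). For MIN E$k$SAT, build $\varphi$ from $-P$. ∎

## 3 Inapproximability

In this section, $\psi$, $m$ and $\epsilon$ are as in Proposition 1.

### 3.1 Clauses of arbitrary size

**Proposition 3.** *Unless **P** = **NP**, neither* MAX SAT *nor* MIN SAT *belongs to **DAPX**.*

**Proof.** Suppose that one of them admits ratio $\delta>0$, and fix $t$ with $(1-\epsilon)^t<\delta$. The indicator that a clause of $\psi$ is false is a product of three factors $(1\pm x_i)/2$. Hence $P(T)=(8\,\mathrm{val}(\psi,T))^t$ is $(3t+1)$-admissible, of polynomial size, and nonnegative. On a yes-instance, Proposition 2 finds $T$ with $P(T)\ge\delta(8m)^t$. On a no-instance, every $T$ has $P(T)\le(1-\epsilon)^t(8m)^t<\delta(8m)^t$. This distinguishes the two cases. ∎

### 3.2 Clauses of fixed size

We now enlarge the gap without letting the degree grow. Let $V(C)$ be the set of the three variables of a clause $C$ of $\psi$. For an assignment $\sigma$, put $\sigma^S=\prod_{i\in S}\sigma(i)$, with $\sigma^\emptyset=1$.

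Let $\mathcal S$ be the family of all sets contained in some $V(C)$. Introduce one real variable $x_S$ for each $S\in\mathcal S$; in particular, $x_\emptyset$ is shared by all clauses. Define a matrix $A$ with $7m$ rows, one for each clause $C$ and each assignment $\sigma$ of $V(C)$ that *satisfies* $C$, by
$$(Ax)_{C,\sigma}=\frac18\sum_{S\subseteq V(C)}\sigma^S x_S .$$
We write $\|z\|_3^3=\sum_j|z_j|^3$ and $\gamma=1-\epsilon/128$.

**Proposition 4.**

- *If $\psi$ is a yes-instance, there is $x\in\{\pm1\}^{\mathcal S}$ such that $Ax$ is a 0–1 vector with $m$ ones.*
- *If $\psi$ is a no-instance, there are weights $w_S\ge0$ with sum $\gamma m$ such that*
$$\|Ax\|_3^3\le\sum_{S\in\mathcal S}w_S|x_S|^3\qquad\text{for all }x\in\mathbb R^{\mathcal S}. \tag{2}$$

**Proof.** If $T$ satisfies $\psi$, take $x_S=T^S$. Then $(Ax)_{C,\sigma}=\prod_{i\in V(C)}\frac{1+\sigma(i)T(i)}2$. This is 1 if $\sigma$ is the restriction of $T$ to $V(C)$, and 0 otherwise.

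Now let $\psi$ be a no-instance and let $x$ be real. Replacing $x$ by $-x$ if necessary, assume $x_\emptyset\ge0$. Define an assignment by $T(i)=1$ if $x_{\{i\}}\ge0$, and $T(i)=-1$ otherwise. Fix a clause $C$ and put
$$z_\sigma=(Ax)_{C,\sigma},\qquad r=\Big(\frac18\sum_{S\subseteq V(C)}x_S^2\Big)^{1/2},\qquad \mu_C=\frac18\sum_{S\subseteq V(C)}|x_S|^3 .$$
By convexity, $r^3\le\mu_C$. The vectors $(\sigma^S)_{S\subseteq V(C)}$ are pairwise orthogonal and have squared length 8, so $\sum_\sigma z_\sigma^2\le r^2$. Therefore
$$\sum_\sigma|z_\sigma|^3\ \le\ r^2\max_\sigma|z_\sigma|\ \le\ r^3\ \le\ \mu_C. \tag{3}$$

Suppose that $T$ falsifies $C$. Each satisfying $\sigma$ then differs from $T$ at some $i\in V(C)$, so that $\sigma(i)x_{\{i\}}\le0\le x_\emptyset$. The sum of these two terms has absolute value at most $\max(|x_{\{i\}}|,|x_\emptyset|)$. Thus $8|z_\sigma|$ is at most the sum of *seven* of the eight numbers $|x_S|$. By the Cauchy–Schwarz inequality, $8|z_\sigma|\le\sqrt{7\cdot8r^2}\le\frac{15}2r$. For such a clause, (3) improves to
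$$\sum_\sigma|z_\sigma|^3\ \le\ \frac{15}{16}\,\mu_C\ \le\ \mu_C-\frac{|x_\emptyset|^3}{128}.$$

Since $T$ falsifies at least $\epsilon m$ clauses, summing over all clauses gives
$$\|Ax\|_3^3\ \le\ \sum_C\mu_C-\frac{\epsilon m}{128}|x_\emptyset|^3 .$$
Let $w_S$ be the coefficient of $|x_S|^3$ on the right. These coefficients do not depend on $x$ and sum to $\gamma m$. All are nonnegative, including $w_\emptyset=m/8-\epsilon m/128$. ∎

Because (2) holds for all real vectors, it can be iterated. For $t\ge1$, let $B=A^{\otimes t}$ be the matrix with entries $B_{(j_1,\dots,j_t),(S_1,\dots,S_t)}=\prod_h A_{j_h,S_h}$. Each row of $B$ has $8^t$ nonzero entries, all equal to $\pm8^{-t}$.

**Proposition 5.**

- *If $\psi$ is a yes-instance, there is $X^*\in\{\pm1\}^{\mathcal S^t}$ such that $BX^*$ is a 0–1 vector with $m^t$ ones.*
- *If $\psi$ is a no-instance, then $\|BX\|_3^3\le(\gamma m)^t$ for all $X\in\{\pm1\}^{\mathcal S^t}$.*

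**Proof.** In the first case, take $X^*=x^{\otimes t}$ with $x$ from Proposition 4, so that $BX^*=(Ax)^{\otimes t}$.

In the second case, use induction on $t$; the case $t=1$ follows from (2). Split $X$ into blocks $X_S$ according to its first index, and put $Z_S=A^{\otimes(t-1)}X_S$. For each row index $J$ of $A^{\otimes(t-1)}$, apply (2) to the real vector $((Z_S)_J)_{S\in\mathcal S}$. Summing over $J$ gives
$$\|BX\|_3^3=\sum_J\sum_j\Big|\sum_SA_{j,S}(Z_S)_J\Big|^3\le\sum_Sw_S\|Z_S\|_3^3\le\gamma m\,(\gamma m)^{t-1}.\qquad∎$$

The sums $\sum_J(BX)_J^3$ and $\sum_J(BX)_J^4$ are the odd cubic and the nonnegative quartic announced in the introduction. In the proof of the main result, we spread them over copies of the variables, solely to avoid repeated clauses.

**Proposition 6.** *Unless **P** = **NP**:*

1. *neither* MAX E3SAT *nor* MIN E3SAT *admits a differential ratio $\delta>1/2$;*
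2. *for every fixed $k\ge4$, neither* MAX E$k$SAT *nor* MIN E$k$SAT *admits a differential ratio $\delta>0$.*

**Proof.** Suppose that such a ratio is achieved. In case 1, put $d=3$ and $\beta=2\delta-1$. In case 2, put $d=4$ and $\beta=\delta$. Fix $t\ge1$ with $2\gamma^t<\beta$.

Number the $N=(7m)^t$ rows of $B$ by $\mathbb Z/N\mathbb Z$. Take $2N$ disjoint vectors of $\pm1$ variables $X^a$ and $Y^b$ ($a,b\in\mathbb Z/N\mathbb Z$), each indexed by $\mathcal S^t$. Define
$$u_{ab}=(BX^a)_{a+b},\qquad v_{ab}=(BY^b)_{a+b},\qquad P=\sum_{a,b}u_{ab}^2\,v_{ab}^{\,d-2}.$$

We first check that Proposition 2 applies. Each of $8^tu_{ab}$ and $8^tv_{ab}$ is a signed sum of $8^t$ distinct variables. Half the square of such a sum is the integer $8^t/2$ plus a signed sum of distinct quadratic monomials. Moreover, a monomial of degree $d$ in the summand $(a,b)$ involves both $X^a$ and $Y^b$, so it occurs in no other summand. Hence $8^{dt}P/2^{d-2}$ is $k$-admissible for every $k\ge d$. As $t$ is fixed, it has polynomial size and can be written down in polynomial time.

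If $d=4$, then $\min P\ge0$. If $d=3$, then $P$ is odd and $\min P=-\max P$. In both cases, Proposition 2 finds a point $T$ with
$$P(T)\ge\beta\max P .$$

If $\psi$ is a yes-instance, setting every $X^a$ and $Y^b$ to $X^*$ gives $P=Nm^t$. Hence $P(T)\ge\beta Nm^t$.

If $\psi$ is a no-instance, then $|v_{ab}|\le1$ and Proposition 5 give, at every point,
$$P\le\sum_{a,b}u_{ab}^2|v_{ab}|\le\sum_{a,b}\big(|u_{ab}|^3+|v_{ab}|^3\big)=\sum_a\|BX^a\|_3^3+\sum_b\|BY^b\|_3^3\le2\gamma^tNm^t<\beta Nm^t .$$

The value $P(T)$ therefore distinguishes the two cases of Proposition 1. ∎

The bounds of [11] follow at once.

**Corollary 1.** *Let $k\ge3$, and let $p$ be the largest prime with $3(p-1)\le k$. Unless **P** = **NP**, neither* MAX E$k$SAT *nor* MIN E$k$SAT *admits a differential ratio greater than $1/p$. Proposition 6 also holds for the* MAX *and* MIN *versions of* $k$SAT, E$k$DNF *and* $k$DNF.

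**Proof.** For $k=3$ we have $p=2$, and for $k\ge4$ every positive ratio is excluded. The problems with size exactly $k$ are special cases of those with size at most $k$. Finally, negating each clause gives a conjunction that is true exactly when the clause is false. This exchanges MAX and MIN and preserves differential ratios. ∎

We end with the consequence for approximability classes. MAX 4SAT belongs to the syntactic class **Max-SNP**, which is contained in **Max-NP** [13]. We thus recover the separation **Max-NP** ⊄ **DAPX** of [11], in the stronger form conjectured there.

**Corollary 2.** *Unless **P** = **NP**, **Max-SNP** is not contained in **DAPX**.*

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

[2] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *J. ACM*, 45(1):70–122, 1998.

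[3] M. Bavarian, T. Vidick, and H. Yuen. Hardness amplification for entangled games via anchoring. In *Proc. STOC*, 2017.

[4] C. Bazgan and V. Th. Paschos. Differential approximation for optimal satisfiability and related problems. *European J. Oper. Res.*, 147(2):397–404, 2003.

[5] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inform. Theory*, 42(6):1781–1795, 1996.

[6] A. Bhaskara and A. Vijayaraghavan. Approximating matrix $p$-norms. In *Proc. SODA*, 2011. arXiv:1001.2613.

[7] M. Braverman and D. Minzer. Parallel repetition for $k$-player XOR games. arXiv:2610.30455, 2026.

[8] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 63(3), 2016.

[9] J.-F. Culus and S. Toulouse. 2 CSPs all are approximable within a constant differential factor. In *Proc. ISCO*, 2018.

[10] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014.

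[11] B. Escoffier and V. Th. Paschos. Differential approximation of MIN SAT, MAX SAT and related problems (extended abstract), June 2004. Full version: Cahier du LAMSADE 220, Université Paris-Dauphine, 2004.

[12] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4):798–859, 2001.

[13] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 43:425–440, 1991.

[14] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.
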